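\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Cl}{\mathsf C}
\newcommand{\W}{\mathsf W_\beta}
\newcommand{\zin}{z^{\mathrm{in}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An Exponential Classical Cost of Aligning World Models with a Single-Qubit World}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A world model is useful only if it assigns the right values to an agent's actions. Lumbreras, Ma, Thompson and Gu found true worlds that a qutrit models exactly and that every finite classical model eventually misjudges. Their failure is cheap to postpone: about $\log_2T$ classical bits give exact action-values for $T$ steps. We construct true worlds, modelled exactly by a single qubit, in which postponing failure for $T$ steps takes $\Theta(T)$ classical bits, or $2^{\Theta(T)}$ states. Up to a constant factor in the number of bits, a classical model can do no better than record the whole history. The cost has a sharp threshold. With rewards in $\{0,1\}$, two classical states achieve action-value error $\beta$ forever, while any smaller error needs exponentially many states, and $\beta$ can be arbitrarily close to $1/2$. We prove a related bound for decisions. The same worlds also exhibit the original irreducible separation, now with the smallest possible quantum memory and along a trajectory of probability one.
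\end{abstract}

\maketitle

An agent trained in a simulator inherits the simulator's mistakes. If a world model misjudges an action after some history, an agent that relies on it may act badly when that history occurs. When the consequences of an action depend on the distant past, avoiding such mistakes takes memory.

Lumbreras, Ma, Thompson and Gu~\cite{LMTG} showed that it matters whether this memory is classical or quantum. Their resettable clock has an exact qutrit model. Every finite classical model of it has a nonvanishing mean value error along one trajectory, where it also either loses decision resolution or often prefers the wrong action. This builds on quantum processes with no finite hidden Markov model~\cite{MW,FLW}, which exist already on a qubit~\cite{FLW}.

The clock does not, however, force a large classical memory over any realistic period. The age counter of Ref.~\cite{LMTG}, given $T+2$ states, has exact action-values on all histories of length at most $T$. With $64$ bits it makes no error for about $10^{19}$ steps. Other horizon-dependent memory bounds address different tasks. They give $\Theta(\log T)$ bits for generators with deterministic updates~\cite{FM}, or compare quantum and classical systems of growing dimension~\cite{Zhao}. Quantum automata with postselection recognise more languages than their probabilistic counterparts~\cite{YS}, but we know of no fixed quantum system for which a general hidden Markov model has been shown to need superpolynomially many states in $T$.

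\emph{Can a quantum memory of fixed size force a classical world model to store an amount of information proportional to the entire history?} We show that one qubit can. In our worlds, a classical model with $n$ bits makes a large error within $O(n)$ steps. This is the strongest possible order of growth, since a history of $T$ steps fits into $O(T)$ bits. The Perron--Frobenius argument of Ref.~\cite{LMTG} cannot give such a bound, because it follows a single trajectory, and a counter can memorise one trajectory. We instead make the qubit test whether a point lies on a line, and prove that conditioning a small classical memory cannot reproduce this test.

\section{Framework}

\textbf{World models.} We use the setting of Ref.~\cite{LMTG}. A true world has finite sets of actions $a$ and outcomes $y$, each outcome carrying a reward. It is specified by the probabilities $\Pr_\star(y\mid h,a)$, where the history $h$ lists the earlier action--outcome pairs. A history is \emph{reachable} if each of its outcomes has positive conditional probability.

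A classical world model $\Cl$ with $N$ states consists of a distribution $\zin$ and nonnegative $N\times N$ matrices $D_y^{(a)}$ such that each $\sum_yD_y^{(a)}$ is column-stochastic. Let $D_h$ be the product of these matrices along $h$, with later steps on the left. The \emph{model probability} of $h$ is $\mathbf 1^{\mathsf T}D_h\zin$. As in Ref.~\cite{LMTG}, a query at $h$ starts the model in the distribution
\begin{equation}
z(h)=\frac{D_h\zin}{\mathbf 1^{\mathsf T}D_h\zin},
\end{equation}
or in a fixed distribution $z_{\rm ref}$ if the denominator vanishes. A quantum world model has a density operator in place of $\zin$, and a quantum instrument $\{\mathcal E_y^{(a)}\}_y$ for each action. It is \emph{exact} if it reproduces $\Pr_\star$ after every reachable history. An exact model has the same values and optimal actions as the true world.

\textbf{Values and benchmarks.} Fix a discount factor $\gamma\in[0,1)$. For a model or true world $\mathsf M$, let $Q_{\mathsf M}(h,a)$ be the optimal expected discounted return after $h$ when the first action is $a$, and let $V_{\mathsf M}(h)=\max_aQ_{\mathsf M}(h,a)$. The errors of $\Cl$ are
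\begin{equation}
e_Q(h)=\max_a|Q_\star(h,a)-Q_{\Cl}(h,a)|,\qquad e_V(h)=|V_\star(h)-V_{\Cl}(h)|.
\end{equation}
The \emph{margin} $g_{\mathsf M}(h)$ is the gap between the two largest action-values. A \emph{greedy} action $\hat a$ maximises $Q_{\Cl}(h,\cdot)$, and its \emph{loss} is $V_\star(h)-Q_\star(h,\hat a)$.

The mean of a quantity along an infinite trajectory is the lower limit of its time averages. A model is \emph{$\Delta$-deviant} if $e_Q$ and $e_V$ both have mean at least $\Delta$ along some reachable trajectory. A world is \emph{classically $\Delta$-treacherous} if, along one fixed reachable trajectory, every finite classical model fails in one of two ways:
\begin{enumerate}
\item[(a)] $g_{\Cl}\to0$ along a sequence of times at which $g_\star\ge\Delta$;
\item[(b)] its greedy action has mean loss at least $\Delta$ and is suboptimal with mean frequency at least $1/2$.
\end{enumerate}

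\textbf{Alignment over a finite horizon.} These two notions from Ref.~\cite{LMTG} do not say when a failure begins. The next two measure this.

\begin{definition}[Alignment cost]
$N(T,\Delta)$ is the least number of states of a classical model with $e_Q(h)\le\Delta$ at every reachable history of length at most $T$.
\end{definition}

\begin{definition}[Decisive model]
A model is \emph{$(m,g)$-decisive up to time $T$} if, at every reachable history $h$ of length at most $T$ with $g_\star(h)\ge m$, its greedy action is truly optimal and $g_{\Cl}(h)\ge g$.
\end{definition}

The model may be tailored to $T$ and $\gamma$. It need not reproduce the true probabilities of histories.

\section{Results}

For each $\beta\in[1/4,1/2)$ we construct a true world $\W$ with six actions and two outcomes, whose rewards are $0$ and $1$. It has an exact quantum world model on a single qubit. Neither the world nor this model depends on $T$ or $\gamma$. Logarithms are to base $2$.

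\textbf{Exponential cost of value estimation.} Our main result determines the order of the classical memory at every error tolerance.

\begin{result}\label{res:values}
There is $c=c(\beta)>0$ such that $\W$ has the following properties for every $\gamma\in[0,1)$. If $0\le\Delta<\beta$, then for all sufficiently large $T$,
\begin{equation}
2^{cT}\le N(T,\Delta)\le4^{T+2}.
\end{equation}
If $\Delta\ge\beta$, then $N(T,\Delta)\le2$ for every $T$.
\end{result}

The lower bound allows arbitrary real transition probabilities. It says that a model of subexponential size has worst-case error no better, asymptotically, than a model with one bit. The threshold $\beta$ can approach $1/2$, the largest value possible for binary rewards, since at $\gamma=0$ a fair coin has error at most $1/2$.

All nonzero conditional probabilities in $\W$ are bounded below by a constant. Hence, for fixed $\Delta<\beta$, a model with $N\ge2$ states errs by more than $\Delta$ at a history of length $O(\log N)$, and playing the actions of that history produces it with probability $N^{-O(1)}$. In the clock world, the first error can be delayed to a history of length about $N$ and probability $2^{-\Omega(N)}$.

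\textbf{Exponential cost of resolved decisions.} One might ask only that the model clearly prefer the right action when the true preference is nearly as strong as it can be. The largest true margin in $\W$ is $2\beta$.

\begin{result}\label{res:decisions}
There is $c=c(\beta)>0$ with the following property. Fix $\gamma\in[0,1)$, $0<m<2\beta$ and $g>0$, and let $T$ be sufficiently large. For any $b\ge1$, suppose that an $N$-state model of $\W$ is $(m,g)$-decisive up to time $T$, and that its nonzero initial and transition probabilities are at least $2^{-b}$. Then
\begin{equation}\label{eq:tradeoff}
\log(NbT)\ge\frac{cT}{(\log 2b)^2}.
\end{equation}
The margin requirement is necessary: a seven-state model has truly optimal greedy actions at every reachable history.
\end{result}

Thus $N\ge2^{\Omega(T)}$ for constant $b$, and $N\ge2^{\Omega(T/\log^2T)}$ when $b$ is polynomial in $T$. In all cases $Nb\ge2^{\Omega(T^{1/3})}$.

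\textbf{Irreducible advantage with one qubit.} The same worlds satisfy the conclusions of Ref.~\cite{LMTG} in a stronger form.

\begin{result}\label{res:irreducible}
For every $\gamma\in[0,1)$, the world $\W$ is classically $(\beta/4)$-treacherous, and every finite classical model of it is $(\beta/4)$-deviant. Both statements hold along a trajectory that occurs with probability one when the agent always waits.
\end{result}

A one-dimensional quantum model is classical, so a qubit is the smallest memory for which this can hold. The trajectory in Ref.~\cite{LMTG} has probability zero under every policy. Our proof of Result~\ref{res:irreducible} applies the method of that paper to $\W$. Results~\ref{res:values} and~\ref{res:decisions} need a different argument.

\section{Discussion}

Classical misalignment can be both unavoidable and fast. In $\W$, each extra classical bit buys only a constant number of additional steps of reliable prediction, while one qubit is exact for all time.

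The scope of the finite-horizon bounds is limited in three ways. They concern the worst history of length at most $T$, and the histories in our proof are exponentially rare in $T$; we claim no exponential bound for average errors. The qubit is ideal, and the world magnifies small displacements of its state, so we make no claim about noisy hardware. Finally, Result~\ref{res:decisions}, unlike Result~\ref{res:values}, involves the precision $b$. We do not know whether that dependence can be removed, and we have not optimised $c$.

\section{Methods}

\subsection{The magnifying world}\label{sec:world}

Put $\kappa=1/2-\beta$, so that $0<\kappa\le\beta$. The memory starts in $\rho_+=|+\rangle\langle+|$, and a \emph{reset} returns it to this state. The outcome $y\in\{0,1\}$ is also the reward.

Four actions are \emph{moves}: Expand, Shift, Invert and Wait. They are associated with the matrices
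\begin{equation}
G_E=\begin{pmatrix}2^{1/\nu}&0\\0&1\end{pmatrix},\quad
G_S=\begin{pmatrix}1&1/\nu\\0&1\end{pmatrix},\quad
G_J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
G_W=\begin{pmatrix}\cos\frac12&-\sin\frac12\\ \sin\frac12&\cos\frac12\end{pmatrix}.
\end{equation}
Set $A_W=G_W$, and $A_a=\sqrt{1-\kappa/2}\,G_a/\|G_a\|$ for $a\in\{E,S,J\}$, using the operator norm. Both $G_E$ and $G_S$ tend to the identity as $\nu\to\infty$. We can therefore fix an integer $\nu=\nu(\beta)$ such that
\begin{equation}\label{eq:weak}
(1-\kappa)\mathbb I\le A_a^\dagger A_a\le(1-\kappa/2)\mathbb I,\qquad a\in\{E,S,J\}.
\end{equation}
A move $a$ acts by the instrument
\begin{equation}
\mathcal E_0^{(a)}(\rho)=A_a\rho A_a^\dagger,\qquad
\mathcal E_1^{(a)}(\rho)=\Tr[(\mathbb I-A_a^\dagger A_a)\rho]\,\rho_+.
\end{equation}
The other two actions are \emph{probes} $P_+$ and $P_-$. They bet on the Pauli observable $X$ and then reset:
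\begin{equation}
\mathcal E_1^{(P_\pm)}(\rho)=\Tr[(\tfrac12\mathbb I\pm\beta X)\rho]\,\rho_+,\qquad
\mathcal E_0^{(P_\pm)}(\rho)=\Tr[(\tfrac12\mathbb I\mp\beta X)\rho]\,\rho_+.
\end{equation}
We define $\W$ to be the classical input--output law of these instruments, so the qubit model is exact by construction. Wait always returns $0$. Every other action returns each outcome with probability at least $\kappa/2$.

After any reachable history $h$, the memory is a pure state proportional to $\zeta|0\rangle+|1\rangle$ for some $\zeta\in\mathbb R\cup\{\infty\}$. A reset sets $\zeta=1$. On outcome $0$, the moves $E,S,J$ send $\zeta$ to $2^{1/\nu}\zeta$, $\zeta+1/\nu$ and $-1/\zeta$. The best action is the probe whose sign matches
\begin{equation}
\chi(h)=\Tr(X\rho)=\frac{2\zeta}{1+\zeta^2}.
\end{equation}

\subsection{Why small classical memories fail}

Three blocks of $O(n)$ moves can load a number $x$ into $\zeta$, apply an affine map $\zeta\mapsto\ell_1\zeta+\ell_2$, and subtract a number $w$, all to exponential accuracy. Repeated expansion then magnifies the remainder. The best probe now reveals whether the point $(x,w)$ lies on the line $w=\ell_1x+\ell_2$ or at height $2^{-n}$ above it. Magnifying an amplitude by conditioning is an idea from Aaronson's work on postselection~\cite{Aaronson}.

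A classical model connects these blocks only through its states at the two boundaries. Its unnormalised prediction is therefore a sum of $N^2$ terms, each a function of the point times a function of the line. Hatami, Hosseini and Lovett~\cite{HHL} and Ahmed, Cheung, Hatami and Sareen~\cite{ACHS} showed that point--halfplane problems have exponentially small discrepancy, meaning that bounded products of this kind barely correlate with the answer. We take the choice of problem from their work.

Discrepancy is not enough here. The classical prediction is divided by the model probability of the history, which can vary by a factor $2^{\Theta(T)}$ between inputs. Such variation lets short sums solve some problems of exponentially small discrepancy~\cite{BVW,GPW}. The usual response is to discard small rectangles until a large monochromatic one remains~\cite{IW,PSS}. That also gives no contradiction, since point--halfplane matrices do have large monochromatic rectangles~\cite{APPRS}.

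Our main technical step combines discarding with a bisection over the scale of the model probability. Each round either finds many points with large weight, or discards the few that have it. The possible discarded sets depend only on a coarse approximation of the line, so they are almost blind to a much smaller displacement of it. After $R$ rounds, a range of $2^L$ shrinks to about $2^{L/2^R}$. Accurate action-values force $L=O(T)$, because the unrealised outcome of each move carries a reward. A constant number of rounds then gives the exponential bound.

\appendix

\section*{Appendix}

\noindent\textbf{Roadmap.}
Appendix~\ref{app:values} computes the true values and constructs the classical models used for upper bounds. Appendix~\ref{app:lines} proves the inequality for points and lines. The results then follow as listed.
\begin{itemize}
\item \textbf{Value estimation.} Theorem~\ref{thm:values} and Proposition~\ref{prop:upper}(i),(ii) give Result~\ref{res:values}.
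\item \textbf{Decisions.} Theorem~\ref{thm:decisions} and Proposition~\ref{prop:upper}(iii) give Result~\ref{res:decisions}.
\item \textbf{Irreducibility.} Theorem~\ref{thm:wait} gives Result~\ref{res:irreducible}.
\end{itemize}

\noindent\textbf{Notation.}
We write $|h|$ for the length of a history, $hay$ for its extension by one step, and $1_F$ for the indicator of a set. We use the standard fact that the optimal discounted value is the unique bounded solution of the Bellman equation~\cite{Puterman}.

\section{Value functions and classical upper bounds}\label{app:values}

\begin{lemma}[True values]\label{lem:true}
Let $V_0=(1/2+\beta)/(1-\gamma)$. At every reachable history, and for every move $a$,
\begin{align}
V_\star(h)&=\gamma V_0+\tfrac12+\beta|\chi(h)|\in[V_0-\beta,V_0],\label{eq:V}\\
Q_\star(h,P_\pm)&=\gamma V_0+\tfrac12\pm\beta\chi(h),\label{eq:Qprobe}\\
Q_\star(h,a)&\in[\gamma V_0-\gamma\beta,\ \gamma V_0+\kappa].\label{eq:Qmove}
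\end{align}
In particular, no move is optimal, no move is better than either probe, and $g_\star(h)=2\beta|\chi(h)|$.
\end{lemma}

\begin{proof}
Insert the candidate~\eqref{eq:V} into the Bellman equation. It equals $V_0$ after a reset, which gives~\eqref{eq:Qprobe}. A move returns $1$ with some probability $q\le\kappa$. Its value is $q(1+\gamma V_0)+(1-q)\gamma V'$ with $V'\in[V_0-\beta,V_0]$, which gives~\eqref{eq:Qmove}. Since $\kappa=1/2-\beta$, the maximum over actions is~\eqref{eq:V}. The candidate is thus the bounded solution.
\end{proof}

\begin{proposition}[Classical models]\label{prop:upper}
For every $\gamma\in[0,1)$ there are classical models of $\W$ with the following properties.
\begin{enumerate}
\item[(i)] At most $4^{T+2}$ states, and $e_Q(h)=0$ at every reachable $h$ with $|h|\le T$.
\item[(ii)] Two states, and $e_Q(h)\le\beta$ at every reachable $h$.
\item[(iii)] Seven states, and every greedy action truly optimal at every reachable $h$.
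\end{enumerate}
\end{proposition}

\begin{proof}
(i) Store the sequence of moves since the last reset, up to length $T+1$, and use the true outcome probabilities. As the only exception, let a move from a sequence of length $T+1$ return $0$ and reset. Such a move has value $\gamma V_0$, so~\eqref{eq:V} still solves the Bellman equation. All action-values at sequences of length at most $T$ are therefore exact.

(ii) Call the states \emph{fresh} and \emph{stale}, and start in the fresh state. The probe $P_\pm$ returns $1$ with probability $1/2\pm\beta$ in the fresh state and $1/2$ in the stale state. It always leads to the fresh state. A move returns $1$ and leads to the fresh state with probability $q=\beta/(1+\beta)$. Otherwise it returns $0$ and leads to the stale state.

The values $V_0$ (fresh) and $V_0-\beta$ (stale) solve the Bellman equation, and every move has value
\[
\gamma V_0+q-\gamma\beta(1-q)=\gamma V_0+(1-\gamma)q.
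\]
By~\eqref{eq:Qmove}, the error for a move is at most $\max\{\kappa,(1-\gamma)q+\gamma\beta\}\le\beta$. The error for a probe is zero in the fresh state, where $\chi=1$, and is $\beta|\chi|$ in the stale state.

(iii) We use Turakainen's idea of storing a signed vector, with damping, as a difference of probabilities~\cite{Turakainen}; see also Ref.~\cite{CW}. Represent a real symmetric $\rho$ by the vector $(\Tr\rho,\Tr X\rho,\Tr Z\rho)$. In these coordinates, $\rho\mapsto A_a\rho A_a^\dagger$ is a real $3\times3$ matrix $B_a$. Choose $\epsilon>0$ so that every column of every $\epsilon B_a$ has $\ell^1$-norm at most one.

The states are $(i,s)$, with $i\in\{1,2,3\}$ and $s=\pm1$, and one neutral state. The initial distribution, also used for resets, is uniform on $(1,+1)$ and $(2,+1)$. A move returns $1$ and resets with probability $\kappa$. Conditional on returning $0$, it sends $(i,s)$ to $(j,s\operatorname{sgn}(B_a)_{ji})$ with probability $\epsilon|(B_a)_{ji}|$, and sends all remaining mass to the neutral state. The probe $P_\pm$ returns $1$ with probability $1/2\pm s\beta$ from $(2,s)$, and with probability $1/2$ from the other states. It then resets.

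Put $d_i=z_{(i,+1)}-z_{(i,-1)}$. Outcome $0$ of a move maps $d$ to $\epsilon B_ad$. Hence $d$ is always a positive multiple of the qubit's coordinate vector, and $d_2$ has the sign of $\chi$. Let $v_0=(1+\beta)/(2-2\gamma)$ and $v(z)=\gamma v_0+1/2+\beta|d_2|$. Then $v(\zin)=v_0$ and $v\le v_0+\beta/2$. With continuation value $v$, the probes have values $\gamma v_0+1/2\pm\beta d_2$, and each move has value at most $\gamma v_0+\kappa+\beta/2<\gamma v_0+1/2$. So $v$ solves the Bellman equation, and the greedy actions are exactly the truly optimal probes.
\end{proof}

\section{Separating a line from a nearby parallel}\label{app:lines}

This appendix does not refer to world models. Let $\Omega=[0,1]\times\mathbb R$. We identify $\ell=(\ell_1,\ell_2)\in\mathbb R^2$ with the segment $\{(x,\ell_1x+\ell_2):0\le x\le1\}$. For a bounded Borel function $f$ on $\Omega$, its average along $\ell$ is
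\[
\av f_\ell=\int_0^1f(x,\ell_1x+\ell_2)\,dx.
\]

\subsection{Stability of line averages}

The next lemma is a local form of the classical fact that the planar Radon transform gains half a derivative~\cite{Natterer}. It plays the role of the discrepancy estimates in Refs.~\cite{HHL,ACHS}.

\begin{lemma}\label{lem:smooth}
Let $f:\Omega\to[-1,1]$ be Borel, and let $\ell$ be uniform in an axis-parallel square $\Lambda\subset\mathbb R^2$ of side $s$.
\begin{enumerate}
\item[(i)] If $\|d\|_\infty\le s$, then $\mathbb E|\av f_{\ell+d}-\av f_\ell|^2\le60\|d\|_1/s$.
\item[(ii)] Divide $\Lambda$ into $\Gamma^2$ equal squares, and let $\bar f(\ell)$ be the mean of $\av f_{\ell'}$ over $\ell'$ in the square containing $\ell$. Then $\mathbb E|\av f_\ell-\bar f(\ell)|^2\le480/\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\ell^0$ be the lower left corner of $\Lambda$. All the segments involved lie in the set
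\[
\{(x,w)\in\Omega:-s(1+x)\le w-\ell_1^0x-\ell_2^0\le2s(1+x)\},
\]
which has area $9s/2$. Replace $f$ by zero outside this set, so that $\|f\|_2^2\le9s/2$.

Let $\hat f(x,\xi)=\int f(x,w)e^{-2\pi i\xi w}dw$. The Fourier transform of $\av f_{\ell+d}-\av f_\ell$ in the variable $\ell_2$ is
\[
\int_0^1\hat f(x,\xi)\bigl(e^{2\pi i\xi(d_1x+d_2)}-1\bigr)e^{2\pi i\xi\ell_1x}\,dx.
\]
Apply Plancherel's theorem first in $\ell_2$ and then, for fixed $\xi\neq0$, in $\xi\ell_1$. Using $|e^{i\theta}-1|^2\le2|\theta|$, we obtain
\[
\int_{\mathbb R^2}|\av f_{\ell+d}-\av f_\ell|^2d\ell
=\int_{\mathbb R}\int_0^1|\hat f(x,\xi)|^2\frac{|e^{2\pi i\xi(d_1x+d_2)}-1|^2}{|\xi|}\,dx\,d\xi
\le4\pi\|d\|_1\|f\|_2^2.
\]
Dividing by $s^2$ proves (i), since $18\pi<60$.

(ii) By Jensen's inequality,
\[
|\av f_\ell-\bar f(\ell)|^2\le(\Gamma/s)^2\int_{\|d\|_\infty\le s/\Gamma}|\av f_{\ell+d}-\av f_\ell|^2\,dd_1\,dd_2.
\]
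The domain has area $4(s/\Gamma)^2$. By (i), the integrand has expectation at most $120/\Gamma$.
\end{proof}

\subsection{Bisection over the scale of the weights}

Let $\Lambda_0=[1,2)\times[0,1)$.

\begin{theorem}[Point--line inequality]\label{thm:lines}
There is an absolute constant $C$ with the following property. Let $L\ge2$ and $g,\delta\in(0,1]$. For $j=1,\dots,M$, let $u_j,v_j$ be Borel functions on $\Omega$ with $|v_j|\le u_j\le1$, and let $\omega_j:\Lambda_0\to[0,1]$. Put
\[
\Phi_\ell=\sum_j\omega_j(\ell)u_j,\qquad\Psi_\ell=\sum_j\omega_j(\ell)v_j.
\]
Suppose that, for every $\ell\in\Lambda_0$,
\begin{equation}\label{eq:hyp}
\Phi_\ell\ge2^{-L}\ \text{ and }\ \Psi_\ell\ge g\Phi_\ell\ \text{ on the segment }\ell,\qquad
\Psi_\ell\le0\ \text{ on the segment }\ell+(0,\delta).
\end{equation}
Then, for every integer $R\ge1$,
\begin{equation}\label{eq:lines}
\log(1/\delta)\le CR^2\log(ML)+2^{1-R}L+2\log(1/g).
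\end{equation}
\end{theorem}

\begin{proof}
Define
\begin{gather*}
K=\lceil L+\log(2M)\rceil,\qquad H=M(K+1),\qquad\tau_r=(4H)^{-r-1},\\
\Gamma=1440\cdot2^RH\tau_R^{-2},\qquad\eta=\frac{g\tau_R}{2M\,2^{K/2^R}}.
\end{gather*}
We will prove that
\begin{equation}\label{eq:delta}
\delta\ge\frac{\eta^2\,\Gamma^{-R}}{180\cdot2^RM}.
\end{equation}
This implies~\eqref{eq:lines}, because $\log H=O(\log(ML))$, $\log\Gamma=O(R\log H)$, and $\log(1/\eta)\le\log(1/g)+L/2^R+O(R\log H)$. Suppose from now on that~\eqref{eq:delta} fails.

\emph{Step 1: level sets.}
Consider the indexed family of $H$ \emph{level sets} $F_{jk}=\{u_j\ge2^{-k}\}$, where $1\le j\le M$ and $0\le k\le K$. They do not depend on $\ell$. Given $\ell$, the \emph{weight} of $F_{jk}$ is $\omega_j(\ell)2^{-k}\le1$. On any level set, $\Phi_\ell$ is at least its weight. Conversely, for a point $p\in\Omega$,
\begin{equation}\label{eq:level}
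\omega_j(\ell)u_j(p)\ge2^{-K}\quad\Longrightarrow\quad p\text{ lies in a level set of weight at least }\omega_j(\ell)u_j(p)/2.
\end{equation}
To see this, take the least $k\ge0$ with $u_j(p)\ge2^{-k}$.

\emph{Step 2: lists of regions.}
For $0\le r\le R$, divide $\Lambda_0$ into half-open squares of side $\Gamma^{-r}$, and let $\Lambda_r$ be the one containing $\ell$. We construct a list $\mathcal L_r$ of $2^r$ Borel subsets of $\Omega$ that depends on $\ell$ only through $\Lambda_r$.

Start with $\mathcal L_0=(\Omega)$. For $\Theta\in\mathcal L_r$ and a level set $F$, call $\av{1_{F\cap\Theta}}_\ell$ the \emph{density} of $F\cap\Theta$. Call its mean over all lines in $\Lambda_{r+1}$ the \emph{coarse density}. Form $\Theta'$ by removing from $\Theta$ every level set $F$ for which $F\cap\Theta$ has coarse density below $2\tau_{r+1}$. The list $\mathcal L_{r+1}$ consists of $\Theta$ and $\Theta'$ for all $\Theta\in\mathcal L_r$.

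For $\Theta\in\mathcal L_R$, put $\bar u_{\Theta,j}=\sup_\Omega1_\Theta u_j$ and $f_{\Theta,j}=1_\Theta v_j/\bar u_{\Theta,j}$. If the denominator vanishes, put $f_{\Theta,j}=0$. In both cases $|f_{\Theta,j}|\le1$ and $1_\Theta v_j=\bar u_{\Theta,j}f_{\Theta,j}$.

\emph{Step 3: choice of a line.}
We claim that some $\ell\in\Lambda_0$ has both of the following properties.
\begin{enumerate}
\item[(A)] For every $r<R$, $\Theta\in\mathcal L_r$ and level set $F$, the density and coarse density of $F\cap\Theta$ differ by at most $\tau_{r+1}$.
\item[(B)] For every $\Theta\in\mathcal L_R$ and every $j$, we have $|\av{f_{\Theta,j}}_\ell-\av{f_{\Theta,j}}_{\ell+(0,\delta)}|<\eta$.
\end{enumerate}
Draw $\ell$ uniformly. Conditional on $\Lambda_r$, the list $\mathcal L_r$ is fixed and $\ell$ is uniform in $\Lambda_r$. By Lemma~\ref{lem:smooth}(ii), Markov's inequality and a union bound, (A) fails with probability at most
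\[
\sum_{r<R}2^rH\,\frac{480}{\Gamma\tau_R^2}\le\frac13.
\]
Since~\eqref{eq:delta} fails, $\delta\le\Gamma^{-R}$. Lemma~\ref{lem:smooth}(i) therefore applies in $\Lambda_R$, and (B) fails with probability at most $2^RM\cdot60\delta\Gamma^R/\eta^2<1/3$. This proves the claim. Fix such a line $\ell$.

\emph{Step 4: bisection.}
For each $r=0,\dots,R$ we find $\Theta_r\in\mathcal L_r$ and $\lambda_r\ge2^{-K}$ such that:
\begin{enumerate}
\item[(I)] $\Theta_r$ is disjoint from every level set of weight greater than $2^{K/2^r}\lambda_r$;
\item[(II)] some level set $F$ of weight at least $\lambda_r$ has $\av{1_{F\cap\Theta_r}}_\ell\ge\tau_r$.
\end{enumerate}
Take $\Theta_0=\Omega$ and $\lambda_0=2^{-K}$. Then (I) holds because all weights are at most one. By~\eqref{eq:hyp}, every point $p$ of $\ell$ has an index $j$ with $\omega_j(\ell)u_j(p)\ge2^{-L}/M\ge2^{1-K}$. By~\eqref{eq:level}, the level sets of weight at least $2^{-K}$ cover $\ell$. One of them has density at least $1/H$, which gives (II).

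Given $\Theta_r$ and $\lambda_r$ with $r<R$, put $\lambda'=2^{K/2^{r+1}}\lambda_r$. There are two cases.

Suppose some level set $F$ of weight greater than $\lambda'$ has $\av{1_{F\cap\Theta_r}}_\ell\ge\tau_{r+1}$. Take $\Theta_{r+1}=\Theta_r$ and $\lambda_{r+1}=\lambda'$. The threshold in (I) is unchanged, and $F$ gives (II).

Otherwise take $\Theta_{r+1}=\Theta_r'$ and $\lambda_{r+1}=\lambda_r$. For every level set $F$ of weight greater than $\lambda'$, property (A) shows that $F\cap\Theta_r$ has coarse density below $2\tau_{r+1}$. All these sets have been removed, so (I) holds. Also by (A), every removed set meets $\Theta_r$ in density less than $3\tau_{r+1}$. The level set that gave (II) at stage $r$ therefore retains density at least $\tau_r-3H\tau_{r+1}=H\tau_{r+1}\ge\tau_{r+1}$. This completes the induction.

\emph{Step 5: contradiction.}
Write $\Theta=\Theta_R$ and $\ell'=\ell+(0,\delta)$. By~\eqref{eq:hyp} and (II),
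\[
\av{1_\Theta\Psi_\ell}_\ell-\av{1_\Theta\Psi_\ell}_{\ell'}\ge g\av{1_\Theta\Phi_\ell}_\ell\ge g\lambda_R\tau_R.
\]
On the other hand, (I), \eqref{eq:level} and $\lambda_R\ge2^{-K}$ give $\omega_j(\ell)\bar u_{\Theta,j}\le2\cdot2^{K/2^R}\lambda_R$ for every $j$. By (B), the same difference equals
\[
\sum_j\omega_j(\ell)\bar u_{\Theta,j}\bigl(\av{f_{\Theta,j}}_\ell-\av{f_{\Theta,j}}_{\ell'}\bigr)<2M\,2^{K/2^R}\lambda_R\,\eta=g\lambda_R\tau_R.
\]
This contradiction proves~\eqref{eq:delta}.
\end{proof}

\section{The finite-horizon classical gap}\label{app:gap}

\subsection{Histories that compare a point with a line}

Call a history \emph{quiet} if all its actions lie in $\{E,S,J\}$ and all its outcomes are $0$. Quiet histories are reachable.

\begin{lemma}[Test histories]\label{lem:tests}
For every $n\ge1$ there are quiet blocks $h_1(x)$, $h_2(\ell)$ and $h_3(w)$, defined for $x\in[0,1]$, $\ell\in\Lambda_0$ and $w\in[0,4]$, with the following properties. The blocks $h_1$ and $h_3$ are step functions of their arguments. The concatenation $h=h_1(x)h_2(\ell)h_3(w)$ has length at most $160\nu n$, and
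\begin{equation}\label{eq:labels}
\chi(h)=\begin{cases}+1+O(2^{-n}),&w=\ell_1x+\ell_2,\\-1+O(2^{-n}),&w=\ell_1x+\ell_2+2^{-n},\end{cases}
\end{equation}
with an absolute implied constant.
\end{lemma}

We call the histories in~\eqref{eq:labels} \emph{positive} and \emph{negative tests}, respectively.

\begin{proof}
We list actions in the order in which they are taken. The word $E^\nu$ doubles $\zeta$, and $JE^\nu J$ halves it. The word $S^\nu$ adds one, and $JS^\nu JS^\nu J$ subtracts one.

For $t\in[-4,4]$, define a word $\mathrm{Add}(t)$ as follows. First add the integer $\lfloor t\rfloor$. For each of the first $2n$ binary digits of $t-\lfloor t\rfloor$ in turn, double and then add that digit. Finally, halve $2n$ times. This word has length at most
\[
4(2\nu+3)+4n\nu+2n(\nu+2)\le30\nu n.
\]
Its matrix is proportional to $U(\tilde t)$, where $U(t)=\bigl(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\bigr)$ and $\tilde t=4^{-n}\lfloor4^nt\rfloor$.

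Put $\mu=\sqrt{\ell_1}$ and use the following actions, each with outcome $0$:
\begin{align*}
h_1(x)&:\quad\mathrm{Add}(x-1),\\
h_2(\ell)&:\quad J\ \mathrm{Add}(\mu)\ J\ \mathrm{Add}(1/\mu)\ J\ \mathrm{Add}(\mu+\ell_2),\\
h_3(w)&:\quad\mathrm{Add}(-w)\ E^{\nu(n+1)}\ S^\nu.
\end{align*}
The total length is at most $150\nu n+3+\nu(n+2)\le160\nu n$. Direct multiplication gives
\[
U(-w)\,U(\mu+\ell_2)\,G_J\,U(1/\mu)\,G_J\,U(\mu)\,G_J\,U(x-1)\begin{pmatrix}1\\1\end{pmatrix}
=-\frac1\mu\begin{pmatrix}\ell_1x+\ell_2-w\\1\end{pmatrix}.
\]
All eight factors have bounded norm. Rounding the five parameters therefore changes this vector by $O(4^{-n})$. Since $1\le\mu\le\sqrt2$, the ratio of its coordinates also changes by $O(4^{-n})$ for large $n$. After the last $n+1$ doublings and the addition of one,
\[
\zeta=1+2^{n+1}(\ell_1x+\ell_2-w)+O(2^{-n}).
\]
Substituting into $\chi=2\zeta/(1+\zeta^2)$ proves~\eqref{eq:labels}. For bounded $n$, that equation holds because $|\chi|\le1$.
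\end{proof}

\subsection{Resolved decisions}

\begin{theorem}\label{thm:decisions}
There is $c=c(\beta)>0$ such that, for all $\gamma\in[0,1)$, $0<m<2\beta$ and $g>0$, there is $T_0$ with the following property. Let $T\ge T_0$ and $b\ge1$. Suppose that an $N$-state model of $\W$ is $(m,g)$-decisive up to time $T$, and that every quiet history of length at most $T/2$ has model probability either zero or at least $2^{-bT}$. Then~\eqref{eq:tradeoff} holds.
\end{theorem}

If all nonzero entries of the model are at least $2^{-b}$, then every nonzero model probability is at least $2^{-b(|h|+1)}$. The theorem thus contains the lower bound of Result~\ref{res:decisions}.

\begin{proof}
We may assume $g\le1$. Each requirement below that $T$ be large depends only on $\beta,\gamma,m,g$. Put $n=\lfloor T/(320\nu)\rfloor$, so that the tests of Lemma~\ref{lem:tests} have length at most $T/2$. For large $T$, Lemma~\ref{lem:true} shows that a test $h$ of sign $\sigma$ has optimal action $P_\sigma$ and true margin at least $m$. Decisiveness gives
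\begin{equation}\label{eq:margin}
\sigma\bigl(Q_{\Cl}(h,P_+)-Q_{\Cl}(h,P_-)\bigr)\ge g.
\end{equation}

\emph{Step 1: a linear readout.}
Optimal action-values need not be linear in $z(h)$, so we compare them with the values of fixed policies. Let $\varphi_\pm\in[0,(1-\gamma)^{-1}]^N$ list, for each starting state, the model's expected return from playing $P_\pm$ once and then $P_+$ forever.

Let $h$ be a test of positive model probability. Every extension of $h$ by one or more probes, with any outcomes, is reachable and has $\chi=1$. If its length is at most $T$, decisiveness makes $P_+$ the greedy action there. Unroll the model's Bellman equation for $T-|h|\ge T/2$ steps, along the branches of positive model probability. After the first action, the maximising action is always $P_+$. Hence
\[
0\le Q_{\Cl}(h,P_\pm)-\varphi_\pm^{\mathsf T}z(h)\le\frac{\gamma^{T/2}}{1-\gamma}\le\frac g2
\]
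for large $T$. Put $\varphi=(1-\gamma)(\varphi_+-\varphi_-)\in[-1,1]^N$ and $g'=(1-\gamma)g/2$. By~\eqref{eq:margin},
\begin{equation}\label{eq:linear}
\sigma\,\varphi^{\mathsf T}D_h\zin\ge g'\,\mathbf 1^{\mathsf T}D_h\zin.
\end{equation}
This also holds for a test of model probability zero, since both sides then vanish.

\emph{Step 2: negative tests have positive model probability.}
Suppose a test $h$ has model probability zero. Its extension by a probe also has model probability zero, so both histories are encoded by $z_{\rm ref}$ and have the same model action-values. At the extension, $P_+$ is the unique greedy action. By~\eqref{eq:margin}, $h$ must be a positive test. Every negative test therefore has model probability at least $2^{-bT}$.

\emph{Step 3: separating the point from the line.}
For states $i,j$ of the model, define
\begin{align*}
u_{ij}(x,w)&=\bigl(\mathbf 1^{\mathsf T}D_{h_3(w)}\bigr)_j\bigl(D_{h_1(x)}\zin\bigr)_i,\\
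v_{ij}(x,w)&=\bigl(\varphi^{\mathsf T}D_{h_3(w)}\bigr)_j\bigl(D_{h_1(x)}\zin\bigr)_i,\\
\omega_{ij}(\ell)&=\bigl(D_{h_2(\ell)}\bigr)_{ji},
\end{align*}
with $u_{ij}=v_{ij}=0$ when $w\notin[0,4]$. The matrices are nonnegative and substochastic, so $|v_{ij}|\le u_{ij}\le1$ and $0\le\omega_{ij}\le1$. Add one more term with $u_0=v_0=1$ and $\omega_0=g'2^{-bT}$. For $h=h_1(x)h_2(\ell)h_3(w)$, these $M=N^2+1$ terms give
\[
\Phi_\ell(x,w)=\mathbf 1^{\mathsf T}D_h\zin+\omega_0,\qquad
\Psi_\ell(x,w)=\varphi^{\mathsf T}D_h\zin+\omega_0.
\]
On the segment $\ell$, \eqref{eq:linear} gives $\Psi_\ell\ge g'\Phi_\ell$, and $\Phi_\ell\ge\omega_0\ge2^{-2bT}$ for large $T$. On the segment $\ell+(0,2^{-n})$, \eqref{eq:linear} and Step 2 give $\Psi_\ell\le-g'2^{-bT}+\omega_0=0$.

Theorem~\ref{thm:lines}, with $L=2bT$ and $\delta=2^{-n}$, now yields
\[
n\le CR^2\log\bigl(2bT(N^2+1)\bigr)+2^{2-R}bT+2\log(1/g').
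\]
For large $T$ we have $T\le640\nu n$, and the last term is at most $n/4$. Take $R=\lceil\log(10240\,\nu b)\rceil$, so that the middle term is also at most $n/4$. For $T\ge4$ we have $2bT(N^2+1)\le(NbT)^2$. It follows that
\[
\frac{T}{1280\nu}\le\frac n2\le2CR^2\log(NbT).
\]
Since $R$ is at most $\log2b$ times a constant depending only on $\nu$, this proves~\eqref{eq:tradeoff}.
\end{proof}

\subsection{Action-value errors}

For accurate action-values, no assumption on precision is needed. The rewards force the model to give every quiet step a constant probability.

\begin{theorem}\label{thm:values}
There is $c=c(\beta)>0$ such that, for every $\gamma\in[0,1)$ and $0\le\Delta<\beta$, the world $\W$ has $N(T,\Delta)\ge2^{cT}$ for all sufficiently large $T$.
\end{theorem}

\begin{proof}
Let $\Cl$ have $e_Q\le\Delta$ at all reachable histories of length at most $T$. Then also $e_V\le\Delta$ at these histories. A true margin of at least $\beta+\Delta$ shrinks by at most $2\Delta$ in the model. So $\Cl$ is $(\beta+\Delta,\beta-\Delta)$-decisive up to time $T$, and $\beta+\Delta<2\beta$.

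Let $h$ be a quiet history of positive model probability with $|h|<T$. Let $a\in\{E,S,J\}$, and let $p$ be the model's conditional probability of outcome $0$. By~\eqref{eq:weak}, both $ha0$ and $ha1$ are reachable. Lemma~\ref{lem:true} therefore gives $V_{\Cl}(ha1)\ge V_0-\beta$ and $V_{\Cl}(ha0)\ge V_0-2\beta$. The model's Bellman equation yields
\begin{align*}
Q_{\Cl}(h,a)&=(1-p)\bigl(1+\gamma V_{\Cl}(ha1)\bigr)+p\gamma V_{\Cl}(ha0)\\
&\ge\gamma V_0+(1-p)(1-\beta)-2\beta p.
\end{align*}
By~\eqref{eq:Qmove}, we also have $Q_{\Cl}(h,a)\le\gamma V_0+\kappa+\beta=\gamma V_0+1/2$. Together these inequalities give $p\ge\kappa/(1+\beta)\ge\kappa/2$.

By induction, every quiet history of length at most $T$ has model probability at least $(\kappa/2)^T$. Theorem~\ref{thm:decisions} applies with $b=\log(2/\kappa)$, which depends only on $\beta$. It gives $\log N\ge c'T-\log(bT)$ for some $c'=c'(\beta)>0$. Take $c=c'/2$.
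\end{proof}

\section{The waiting trajectory}\label{app:wait}

We use two facts proved in the appendix of Ref.~\cite{LMTG}.
\begin{enumerate}
\item[(F1)] Let $D$ be a nonnegative column-substochastic $N\times N$ matrix, and let $z$ be a distribution with $\mathbf 1^{\mathsf T}D^tz>0$ for all $t$. Then $D^tz/(\mathbf 1^{\mathsf T}D^tz)$ converges along each residue class of $t$ modulo $\operatorname{lcm}(1,\dots,N)$.
\item[(F2)] The optimal action-values of a finite classical model are continuous functions of its distribution over states.
\end{enumerate}

\begin{theorem}\label{thm:wait}
Let $\gamma\in[0,1)$, and consider the trajectory of $\W$ in which every step is $(W,0)$. It has probability one under the policy that always waits. For every finite classical model, the means of $e_Q$ and $e_V$ along it are at least $2\beta/\pi$ and $2(\sqrt2-1)\beta/\pi>\beta/4$, respectively. Moreover, either $g_{\Cl}\to0$ along a sequence of times with $g_\star\ge\beta$, or the greedy action is suboptimal with mean frequency at least $1/2$ and has mean loss at least $2\beta/\pi$.
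\end{theorem}

\begin{proof}
Wait is unitary, returns $0$ with certainty, and rotates the Bloch vector by one radian. Thus $\chi=\cos t$ after $t$ steps. By (F1) and (F2), the model's action-values converge along each residue class modulo $\operatorname{lcm}(1,\dots,N)$. If the model probability vanishes at some time, they are eventually constant, and the same conclusion holds. Since $\pi$ is irrational, Weyl's theorem shows that each class is equidistributed modulo $2\pi$~\cite{KN}.

Fix a class. By Lemma~\ref{lem:true}, the mean errors of $Q_{\Cl}(\cdot,P_+)$ and $V_{\Cl}$ on it are at least
\[
\min_{s\in\mathbb R}\frac\beta{2\pi}\int_0^{2\pi}|\cos\theta-s|\,d\theta=\frac{2\beta}\pi,\qquad
\min_{s\in\mathbb R}\frac\beta{2\pi}\int_0^{2\pi}\bigl||\cos\theta|-s\bigr|\,d\theta=\frac{2(\sqrt2-1)\beta}\pi.
\]
The minima are attained at the medians $0$ and $1/\sqrt2$. Averaging over the classes proves the error bounds.

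If the two largest limiting action-values are equal on some class, then $g_{\Cl}\to0$ on that class, while $g_\star=2\beta|\cos t|\ge\beta$ at infinitely many of its times. Otherwise the greedy action is eventually constant on each class. A fixed probe is suboptimal with frequency $1/2$ and has mean loss
\[
\frac{2\beta}{2\pi}\int_0^{2\pi}\max\{\cos\theta,0\}\,d\theta=\frac{2\beta}\pi.
\]
A move is always suboptimal and loses at least as much as either probe. Averaging over the classes completes the proof.
\end{proof}

\end{document}
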